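# On Supervisor Synthesis for Prediction-Based Properties: A Short Proof by Set-Valued Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we revisit the synthesis of supervisors that enforce finite-horizon prediction-based properties on finite, partially-observed discrete-event systems. Cui, Chen, Giua and Yin solved this problem by a safety game whose states carry guessed predictions. They showed that their algorithm is sound, complete and maximally permissive. We give a shorter, self-contained proof of all three claims. The key idea is to read the three prediction values as the nonempty subsets of $\{0,1\}$. The consistency and liveness constraints of the game then merge into one recursive definition, whose unique solution grows with the closed-loop language. As in the original work, observations that cannot occur are ignored, and maximal permissiveness requires that control decisions be compared without their redundant events. A three-state example shows that this requirement cannot be dropped.

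**Index Terms.** Discrete-event systems, supervisory control, prediction, partial observation, maximal permissiveness.

## I. Introduction

### A. Motivations

This note concerns control requirements on what an observer can foresee. In fault prognosis, a failure should be foreseeable [2]. In intention security, a visit to a secret state should not be [3]. Such requirements are hard to enforce because a prediction made now depends on control decisions made later.

Cui, Chen, Giua and Yin [1] unified the finite-horizon versions of these requirements as *prediction-based properties*. Their algorithm attaches a guessed prediction to each state of the current estimate and checks the guesses one step at a time. Their correctness proof has three parts:

- **Soundness.** The guesses in a finite control structure are shown to be true, and local liveness is shown to match liveness of the closed loop [1, Prop. 1, Thm. 1, Lemma 1].
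- **Completeness.** An arbitrary solution is converted into an auxiliary finite structure, which must be consistent, live and safe. This structure is then embedded in the game [1, Lemma 2].
- **Permissiveness.** Two structures are compared along a path to their first differing decision, using the possible changes among the three prediction values [1, Thm. 3].

### B. Our Results and Contributions

We prove the main result of [1], namely its Theorems 2 and 3, for the same algorithm. The plant is any finite deterministic automaton, the horizon is any integer $H\ge1$, and the evaluation function is arbitrary. Controllable events need not be observable, and competing supervisors may have infinite memory.

- First, we write consistency as a union of sets. For a fixed supervisor, it then *defines* the guesses by recursion on the prediction depth (Proposition 1).
- We then read the three claims off this recursion. Uniqueness of its solution gives soundness, existence gives completeness, and monotonicity gives maximal permissiveness. Liveness just says that no set is empty. The auxiliary structure, the separate liveness proof and the three-valued induction are no longer needed.
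- Finally, we make precise the irredundancy assumption in the proof of [1, Thm. 3]. The algorithm must compare decisions by the events that can actually occur, or else its output need not be maximal (Example 2). Soundness and completeness do not depend on this.

### C. Related Works

*1) Synthesis for Prediction-Based Properties:* The problem, the information states, the algorithm and its preference for uncertain predictions are all due to [1], whose proof is the only earlier one known to us. From that proof we keep two ideas: pruning cannot remove a solution, and a larger language can only make predictions less certain. Enforcement of predictability alone was treated earlier in [4].

*2) Maximal Supervisors under Partial Observation:* Obtaining a maximal language from locally maximal decisions is a standard technique for safety and for properties of the current estimate [5], [6]. Our last induction follows this pattern.

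*3) Labelled Trees and Set-Valued Truth:* Van der Meyden and Vardi [7] characterize realizable knowledge-based specifications by labellings of the observation tree. The plans below are labellings of this kind. Treating truth values as subsets of $\{0,1\}$ is familiar from four-valued logic [8], and the unique solvability of our recursion is analogous to Arden's rule [9]. Our proofs invoke no result from the cited works.

### D. Organization

Sections II and III state the problem. Section IV presents the recursion, and Section V applies it to the algorithm. Section VI concludes, and the Appendix contains the proofs.

## II. Preliminary

### A. System Model

The plant is a finite deterministic automaton $G=(X,\Sigma,\delta,x_0)$ with generated language $\mathcal L(G)$. The partial function $\delta$ is extended to strings, and $\delta(x,s)!$ means that it is defined. We abbreviate $\delta(x_0,s)$ to $\delta(s)$ and write $\delta(K)$ for the image of $K\subseteq\mathcal L(G)$. A language is *live* if each of its strings has a one-event extension in it.

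The events split into observable and unobservable ones, $\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}$. The projection $P:\Sigma^*\to\Sigma_o^*$ erases the latter. For $q\subseteq X$, $\gamma\subseteq\Sigma$ and $\sigma\in\Sigma_o$, let

$$
\mathrm{UR}_\gamma(q)=\{\delta(x,w): x\in q,\ w\in(\Sigma_{uo}\cap\gamma)^*\},\qquad
\mathrm{OR}_\sigma(q)=\{\delta(x,\sigma):x\in q\},
$$

where undefined values are omitted.

### B. Supervisory Control

The events also split into controllable and uncontrollable ones, $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}$. A *decision* is a set $\gamma$ with $\Sigma_{uc}\subseteq\gamma\subseteq\Sigma$. A *supervisor* $S$ assigns a decision to each $\alpha\in\Sigma_o^*$.

The closed-loop language $L_S=\mathcal L(S/G)$ contains $\epsilon$. It contains $s\sigma$ iff $s\in L_S$, $s\sigma\in\mathcal L(G)$ and $\sigma\in S(P(s))$. For $\alpha\in\Sigma_o^*$, put

$$
P_S^{-1}(\alpha)=\{s\in L_S:P(s)=\alpha\},\qquad
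\mathcal O_S(\alpha)=P_S^{-1}(\alpha)\cap(\{\epsilon\}\cup\Sigma^*\Sigma_o).
$$

Each of these sets is empty exactly when $\alpha\notin P(L_S)$.

## III. Prediction-Based Properties in Set-Valued Form

Fix a horizon $H\ge1$ and a set $X_C\subseteq X$ of critical states, with indicator function $c:X\to\{0,1\}$. We identify the answers "no", "yes" and "uncertain" with

$$
\mathtt N=\{0\},\qquad \mathtt Y=\{1\},\qquad \mathtt U=\{0,1\}.
$$

Let $\mathbb V=\{\mathtt N,\mathtt Y,\mathtt U\}^{H+1}$, with entries indexed by $0,\dots,H$.

**Definition 1 (Predictions).** For $s\in L_S$ and $0\le k\le H$, let

$$
\xi^S(s)[k]=\{c(\delta(st)) : st\in L_S,\ |t|=k\}. \tag{1}
$$

The *prediction set* of $\alpha$ is $\Xi^S(\alpha)=\{\xi^S(s):s\in\mathcal O_S(\alpha)\}$. ∎

If $L_S$ is live, then $\xi^S(s)$ lies in $\mathbb V$ and is the prediction vector of [1].

**Problem 1 (Supervisor Synthesis).** Given an evaluation function $\Phi:2^{\mathbb V}\to\{0,1\}$, find a supervisor $S$ such that $L_S$ is live and $\Phi(\Xi^S(\alpha))=1$ for all $\alpha\in P(L_S)$.

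We call such a supervisor a *solution*. The value $\Phi(\emptyset)$ plays no role in Problem 1, so we set $\Phi(\emptyset)=1$. This implements the convention of [1] that infeasible observations are ignored, and it lets $\alpha$ range over all of $\Sigma_o^*$.

## IV. Information Structure as a Recursion

### A. Information States and Moves

An *information state* is a partial map $\imath$ from $X$ to $\mathbb V$, with domain $\mathsf{state}(\imath)$ and range $\mathsf{vec}(\imath)$. It is *safe* if $\Phi(\mathsf{vec}(\imath))=1$.

**Definition 2 (Moves).** A *move* from $\imath$ is a tuple $m=(\gamma,\imath_u,(\imath_\sigma)_{\sigma\in\Sigma_o})$, consisting of a decision and information states, that satisfies the following conditions.

- **(M1)** $\mathsf{state}(\imath_u)=\mathrm{UR}_\gamma(\mathsf{state}(\imath))$. For $\sigma\in\Sigma_o$, the set $\mathsf{state}(\imath_\sigma)$ equals $\mathrm{OR}_\sigma(\mathsf{state}(\imath_u))$ if $\sigma\in\gamma$, and is empty otherwise.
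- **(M2)** $\imath$ is a restriction of $\imath_u$.
- **(M3)** Writing $\imath_\sigma=\imath_u$ for unobservable $\sigma$, we have, for all $x\in\mathsf{state}(\imath_u)$ and $1\le k\le H$,

$$
\imath_u(x)[0]=\{c(x)\},\qquad
\imath_u(x)[k]=\bigcup_{\sigma\in\gamma:\ \delta(x,\sigma)!}\imath_\sigma(\delta(x,\sigma))[k-1].
$$

The states $\imath_\sigma$ with $\sigma\in\Sigma_o$ are the *successors* of $m$. ∎

Condition (M3) combines two tests of [1]. A union with at least one term is $\mathtt Y$ if all terms are $\mathtt Y$, is $\mathtt N$ if all are $\mathtt N$, and is $\mathtt U$ otherwise. This is the consistency test. A union with no terms is empty, hence not a legal entry, so some event must be possible at $x$. This is the liveness test.

Thus a move is exactly a live decision together with a consistent information pattern in the sense of [1], padded with empty successors for disabled events.

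**Example 1 (Evaluating the Recursion).** Let $G$ have transitions $0\xrightarrow{a}1\xrightarrow{b}2$ and a self-loop $d$ at every state. Take $x_0=0$, $\Sigma_c=\{a,b\}$, $\Sigma_o=\emptyset$, $X_C=\{2\}$ and $H=2$. Starting from state $0$ under $\gamma=\{a,b,d\}$, condition (M3) computes, one index at a time,

$$
\imath_u(0)=(\mathtt N,\mathtt N,\mathtt U),\qquad
\imath_u(1)=(\mathtt N,\mathtt U,\mathtt U),\qquad
\imath_u(2)=(\mathtt Y,\mathtt Y,\mathtt Y).
$$

The unobservable cycles cause no circularity, since index $k$ refers only to index $k-1$.

### B. Plans of Supervisors

**Definition 3 (Plans).** A *plan* of a supervisor $S$ assigns information states $\imath^\alpha$ and $\imath_u^\alpha$ to every $\alpha\in\Sigma_o^*$, such that $\mathsf{state}(\imath^\epsilon)=\{x_0\}$ and

$$
m^\alpha=\big(S(\alpha),\ \imath_u^\alpha,\ (\imath^{\alpha\sigma})_{\sigma\in\Sigma_o}\big)
$$

is a move from $\imath^\alpha$. The plan is *safe* if every $\imath^\alpha$ is safe. ∎

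**Proposition 1.** A supervisor $S$ has a plan iff $L_S$ is live. The plan is then unique and is given by

$$
\imath^\alpha=\{(\delta(s),\xi^S(s)):s\in\mathcal O_S(\alpha)\},\qquad
\imath_u^\alpha=\{(\delta(s),\xi^S(s)):s\in P_S^{-1}(\alpha)\}. \tag{2}
$$

In particular, $S$ is a solution iff it has a safe plan.

*Proof.* See the Appendix. ∎

## V. Control Synthesis Algorithm and Its Correctness

### A. Supervisor Synthesis Algorithm

We restate Algorithm 1 of [1] in terms of moves. Its decision-states are our information states, and its edges into observation-states are our moves. A move is always recorded together with its source.

**Step 1 (Expand).** Call $\imath$ *initial* if it is safe, has domain $\{x_0\}$, and satisfies $\imath(x_0)[0]=\{c(x_0)\}$. Record all initial states. Then repeatedly record all moves from recorded states and all safe successors of those moves.

**Step 2 (Prune).** As long as possible, delete a move with a missing successor or a state with no remaining move. If no initial state survives, report that there is no solution.

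**Step 3 (Extract).** Choose a surviving initial state, and choose one surviving move at each state reached from it. To evaluate the output supervisor at $\alpha$, follow the successors of the chosen moves along $\alpha$ and return the decision chosen at the last state.

The algorithm terminates because there are finitely many states and moves. The empty state is safe and has moves whose successors are all empty, so it never causes a deletion.

For permissiveness, the choices in Step 3 matter. The *active set* of a move is

$$
\mathsf{act}(m)=\{\sigma\in\gamma:\ \delta(x,\sigma)!\text{ for some }x\in\mathsf{state}(\imath_u)\}.
$$

Only active events contribute to (M1) and (M3). A *$\mathtt U$-position* of a state or a move is a place where it has the entry $\mathtt U$ at an index $k\ge1$.

**Definition 4 (Greedy Choices).** Step 3 is *greedy* if the following hold, with maximality taken under inclusion.

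- **(G1)** The chosen initial state has a maximal set of $\mathtt U$-positions among the surviving initial states.
- **(G2)** Each chosen move has a maximal active set among the surviving moves from its source.
- **(G3)** Each chosen move has a maximal set of $\mathtt U$-positions among the surviving moves with the same source and active set. ∎

This is the selection rule of [1] applied to *irredundant* decisions, those with $\gamma=\Sigma_{uc}\cup\mathsf{act}(m)$. Any move can be made irredundant without changing its information states. For irredundant moves from one source, comparing decisions is the same as comparing active sets.

The proof of [1, Thm. 3] assumes irredundancy, although the pseudocode does not impose it. It has to be imposed before the choice is made.

**Example 2 (Redundant Events).** In Example 1, let $\Phi(\Xi)=1$ iff $\Xi\subseteq\{(\mathtt N,\mathtt N,\mathtt N)\}$. There is one initial state, and its surviving decisions are $\{d\}$, $\{a,d\}$ and $\{b,d\}$. The decision $\{b,d\}$ is maximal under inclusion. Yet it generates only $d^*$, whereas $\{a,d\}$ generates $d^*\cup d^*ad^*$. Its active set is $\{d\}$, so (G2) correctly rejects it.

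### B. Correctness, Permissiveness and Complexity Analysis

**Theorem 1 (Soundness and Completeness).** Whatever choices are made in Step 3, the output of the algorithm is a solution. Conversely, the states $\imath^\alpha$ and moves $m^\alpha$ in the plan of any solution survive Step 2. Hence the algorithm returns a solution whenever one exists.

*Proof.* See the Appendix. ∎

**Theorem 2 (Maximal Permissiveness).** If Step 3 is greedy and returns $S$, then no solution $S'$ satisfies $L_S\subsetneq L_{S'}$.

*Proof.* See the Appendix. ∎

The recursion also bounds the size of the game. A state with a wrong entry at index $0$ has no move, so we leave such states, and the moves leading to them, out of the count. At most $(1+3^H)^{|X|}$ states remain, as in [1]. This bounds the memory of the output supervisor.

Given $\mathsf{state}(\imath)$, $\gamma$ and the successors, (M3) determines $\imath_u$ and (M2) determines $\imath$. The domains of the successors are fixed by (M1). So there are at most

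$$
2^{|X|+|\Sigma_c|}\cdot 3^{H|X||\Sigma_o|}
$$

moves, compared with the bound $2^{|\Sigma_c|}(1+3^H)^{|X|(|\Sigma_o|+2)}$ in [1].

## VI. Conclusion

With predictions read as sets, the local constraints of the game in [1] form a recursive definition of the true predictions. Soundness and completeness follow directly, and so does maximal permissiveness when decisions are compared by their active events. The game is finite only because the horizon is finite, and we make no claim about synthesis for infinite horizons.

## Appendix

**Proof of Proposition 1.** By the definition of $L_S$, we have $\mathcal O_S(\epsilon)=\{\epsilon\}$ and, for $\alpha\in\Sigma_o^*$ and $\sigma\in\Sigma_o$,

$$
\begin{aligned}
P_S^{-1}(\alpha)&=\mathcal L(G)\cap \mathcal O_S(\alpha)\,(\Sigma_{uo}\cap S(\alpha))^*,\\
\mathcal O_S(\alpha\sigma)&=\mathcal L(G)\cap P_S^{-1}(\alpha)\,(\{\sigma\}\cap S(\alpha)).
\end{aligned}
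$$

Applying $\delta$ turns these identities into (M1). Hence (M1) and $\mathsf{state}(\imath^\epsilon)=\{x_0\}$ say exactly that $\imath^\alpha$ and $\imath_u^\alpha$ have domains $\delta(\mathcal O_S(\alpha))$ and $\delta(P_S^{-1}(\alpha))$.

By (M2), only the values of the maps $\imath_u^\alpha$ remain to be chosen, and (M3) becomes

$$
\imath_u^\alpha(x)[0]=\{c(x)\},\qquad
\imath_u^\alpha(x)[k]=\bigcup_{\sigma\in S(\alpha):\ \delta(x,\sigma)!}\imath_u^{\alpha P(\sigma)}(\delta(x,\sigma))[k-1]. \tag{3}
$$

Allow empty entries for the moment. Then (3) is a definition by recursion on $k$, so exactly one family of sets satisfies it.

Every pair $(\alpha,x)$ in (3) equals $(P(s),\delta(s))$ for some $s\in L_S$. For any such $s$, the union runs over the extensions $s\sigma\in L_S$ and refers to the pairs $(P(s\sigma),\delta(s\sigma))$. Unrolling it $k$ times gives

$$
\imath_u^{P(s)}(\delta(s))[k]=\bigcup_{st\in L_S,\ |t|=k}\{c(\delta(st))\}=\xi^S(s)[k],
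$$

which is (2). This family is a plan iff none of its entries is empty. Since $H\ge1$, that holds iff $L_S$ is live. Finally, (2) gives $\mathsf{vec}(\imath^\alpha)=\Xi^S(\alpha)$, which proves the last assertion. ∎

**Proof of Theorem 1.** Following the chosen moves along all $\alpha\in\Sigma_o^*$ produces a plan of the output supervisor. This plan is safe because only safe states are recorded. By Proposition 1, the output is a solution.

Conversely, every solution has a safe plan by Proposition 1. Its root $\imath^\epsilon$ is initial, so Step 1 records every $\imath^\alpha$ and $m^\alpha$. None of these can be the first of them to be deleted, because $\imath^\alpha$ has the move $m^\alpha$ and the successors of $m^\alpha$ are the states $\imath^{\alpha\sigma}$. ∎

**Proof of Theorem 2.** Let $S'$ be a solution with $L_S\subseteq L_{S'}$. Write $\imath^\alpha,m^\alpha$ for the plan of $S$, which consists of the choices of Step 3. Write $\jmath^\alpha,n^\alpha$ for the plan of $S'$, which survives by Theorem 1. By (2),

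$$
\mathsf{act}(m^\alpha)=\{\sigma:\ s\sigma\in L_S\text{ for some }s\text{ with }P(s)=\alpha\}, \tag{4}
$$

and likewise for $S'$. Formulas (1), (2) and (4) are monotone in the language. So passing from $S$ to $S'$ can only enlarge active sets, domains and entries. An entry that strictly grows has index $k\ge1$ and becomes a new $\mathtt U$-position.

Therefore (G1) gives $\imath^\epsilon=\jmath^\epsilon$. Suppose that $\imath^\alpha=\jmath^\alpha$, so that $n^\alpha$ was available when $m^\alpha$ was chosen. By (G2), the two moves have the same active set, and hence the same domains. By (G3), no entry grows. Thus $\imath^{\alpha\sigma}=\jmath^{\alpha\sigma}$ for all $\sigma\in\Sigma_o$.

By induction, $\mathsf{act}(n^\alpha)=\mathsf{act}(m^\alpha)\subseteq S(\alpha)$ for every $\alpha$. By (4) for $S'$, every $s\sigma\in L_{S'}$ then satisfies $\sigma\in S(P(s))$. Hence $L_{S'}\subseteq L_S$. ∎
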